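# Link-by-link optimal wavelet estimation in a semiparametric regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, for each link separately, how accurately the EDR space of Li's model can be located when the link is unknown. The covariates are Gaussian with unknown mean and covariance, their dimension may grow with the sample size, and the number of indices is any fixed integer. We construct a confidence set that is valid for every link. Under a growth condition on the conditional density of the response, and without any smoothness or shape constraint, its width in each direction is bounded by an explicit function of the wavelet coefficients of this density. We then prove that, up to logarithmic factors, no procedure does better, even if it is told the orders of magnitude of these coefficients. The optimal rate can be much faster than $n^{-1/2}$, and polynomially slower than the rate for a known link.

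## 1 Introduction

Regression on many explanatory variables becomes tractable when the response depends on them through a few linear combinations only. Li [14] formalized this idea by the model
$$Y=F(\beta_1^TX,\dots,\beta_N^TX,\varepsilon),\tag{1}$$
where $X\in\mathbb R^d$, $N<d$, the noise $\varepsilon$ is independent of $X$, and $F$ is unknown and arbitrary. The target is the span $\mathcal S$ of the $\beta_j$'s, called the effective dimension reduction (EDR) space. Li estimated it from $\mathrm{Cov}(\mathbb E(X|Y))$ by slicing, and Zhu and Fang [23] replaced the slices by kernels. Nkou and Nkiet [18] proposed wavelets, and studied root-$n$ convergence when the functions involved have a Lipschitz third derivative. Other works give forward regression methods [5, 21], efficient estimators for smooth links [17] and minimax bounds for sliced inverse regression [10]. For Gaussian covariates, there are also guarantees that require no smoothness [6, 22, 24]. The rates for $\mathcal S$ in these works are $n^{-1/2}$ or slower.

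Wavelets, however, are designed for irregular functions, and an irregular link carries more information on $\mathcal S$ than a smooth one. When the link is known, the rate is governed by the Hellinger distance [2], and jumps or cusps make it faster than $n^{-1/2}$ [11]. When the link is unknown, its irregularities must be learned from the same data. The closest results we know concern one-dimensional shifts. Compton and Valiant [4] showed that the known-density rate for location is attainable under some shape constraints and not under others. Koike [13] found the rate $n^{-3/4}$ for the lag between two noisy Brownian paths.

We ask what accuracy a given link allows in model (1) when nothing is known about it. The answer is the quantity $\tau_n$ in (4) below. One procedure attains it simultaneously for all links of polynomial growth, and provides a confidence set that is valid without any condition on $F$. Conversely, $\tau_n$ cannot be improved over the links obtained by rearranging the wavelet coefficients of the given one. Both statements hold up to logarithmic factors.

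Several of our tools come from earlier work. Optimality up to rearrangement is borrowed from the estimation of discrete distributions [19]. The two terms of our information measure correspond to wavelet thresholding [8] and to signal detection [12]. The procedure uses conditional resampling of the covariates [3], test functions learned on a separate sample [16], and majority votes over batches [15]. Bounding a mutual information by a logarithmic Sobolev inequality appears in [1].

Section 2 describes the procedure. Section 3 contains the assumptions and the main results, and Section 4 computes the rate in three models. All remaining proofs are in Section 5.

## 2 Wavelet-based estimation

Let $X$ have mean $m$ and covariance $\Sigma$. We normalize $B=(\beta_1,\dots,\beta_N)$ by $B^T\Sigma B=I_N$ and put $U=B^T(X-m)$. After a fixed increasing transformation, $Y$ takes values in $[0,1)$. The *link* is the conditional law of $Y$ given $U=u$. Its density, when it exists, is $p(u,y)$. Replacing $B$ by $BO$, with $O$ orthogonal, replaces $p$ by $p^O(u,y)=p(Ou,y)$.

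With $\Pi$ denoting orthogonal projection, the loss is
$$\delta(\mathcal S,\mathcal S')=\|\Pi_{\Sigma^{1/2}\mathcal S}-\Pi_{\Sigma^{1/2}\mathcal S'}\|_{\rm op}.$$
It is invariant under affine changes of $X$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\mu$ for the product of $\mathcal N(0,I_N)$ and Lebesgue measure on $[0,1)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $|\cdot|$ is the Euclidean norm.

Let $\psi$ be a $C^1$ Daubechies wavelet supported in $[0,A]$, with $A$ an integer. The periodized wavelets $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, and the constant function form an orthonormal basis of $L^2[0,1]$ [7]. Composition with $\Phi$ gives an orthonormal basis for the Gaussian measure. Putting $\varrho_{jk}=\min(k,2^j-A-k)$, we divide it into *families*:

- The constant function is a family of level $0$ and frequency $1$.
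- Each $\psi_{jk}\circ\Phi$ with $\varrho_{jk}\le0$ is a family of level $j$ and frequency $1$.
- For $i\ge0$, the functions $\psi_{jk}\circ\Phi$ with given $j$, given $k$ modulo $2A$, and $2^i\le\varrho_{jk}<2^{i+1}$ form a family of level $j$ and frequency $2^i$.

A *block* $\lambda$ consists of one family for each of $u_1,\dots,u_N$, the first being nonconstant, and of all the Haar wavelets of one level for $y$. Its tensor products are denoted by $\Psi_{\lambda k}$, $k=1,\dots,M_\lambda$. We write $|\lambda|$ for the sum of the $N+1$ levels and $\omega_\lambda$ for the frequency of the first family. Since $\int p(u,y)\,dy=1$, every link in $L^2(\mu)$ has the expansion
$$p=\bar p+\sum_\lambda\sum_k\theta_{\lambda k}\Psi_{\lambda k},\qquad\theta_{\lambda k}=\theta_{\lambda k}(p)=\mathbb E\,\Psi_{\lambda k}(U,Y),$$
where $\bar p$ does not depend on $u_1$. We put $\theta_\lambda=(\theta_{\lambda k})_k$.

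For $0<t\le1$, a standard normal $Z$ and a unit vector $a\in\mathbb R^{M_\lambda}$, define
$$P_tf(u,y)=\mathbb E f\big((1-t^2)u_1+t\sqrt{2-t^2}\,Z,u_2,\dots,u_N,y\big),$$
$$\mathcal E_t(f)=\langle f,f-P_tf\rangle,\qquad H_{\lambda,a,t}=\sum_{r\ge0}P_t^r\Big(\sum_ka_k\Psi_{\lambda k}\Big).$$

Now split an i.i.d. sample $(X_i,Y_i)_{i\le n}$ into three equal parts. Put $\eta=n^{-10}$ and $R=\lceil\log^2n\rceil$. Let $\mathcal W$ be an $\eta$-net of the unit sphere of $\mathbb R^d$. Let $\mathcal T$ be an $\eta$-net of the affine maps $\mathbb R^d\to\mathbb R^N$ whose coefficient vector has norm at most $2N+1$. Both nets are chosen with $n^{O(d)}$ elements.

**Step 1.** Standardize all covariates with the empirical mean and covariance of the first part. Subspaces are mapped back to the original coordinates at the end.

**Step 2.** Divide the second part into $R$ equal folds. For each fold, each $T\in\mathcal T$ and each block with $2^{|\lambda|}\le n^2$, let $\widehat\theta_k$ be the average of $\Psi_{\lambda k}(TX_i,Y_i)$ over the fold. For each $r\le M_\lambda$, keep the $r$ entries of $\widehat\theta$ of largest modulus and set the others to zero. If the result is nonzero, normalize it to a unit vector $a$, which we call *attached* to $(T,\lambda)$.

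**Step 3.** Divide the third part into $dR$ batches of equal size $b$. A *test* is a quadruple $(T,\lambda,a,t)$ with $a$ attached to $(T,\lambda)$ and $t\in\{kn^{-3}:n\le k\le n^3\}$. For $w\in\mathcal W$, put $X_i^w=X_i+(Z_i-w^TX_i)w$, where the $Z_i$ are new independent standard normal variables. Reject $w$ if, for some test,
$$\sum_{i\in\text{batch}}\big\{H_{\lambda,a,t}(TX_i,Y_i)-H_{\lambda,a,t}(TX_i^w,Y_i)\big\}>1\tag{2}$$
in at least two thirds of the batches.

The confidence set $\mathcal C_n$ consists of the $N$-dimensional subspaces $\mathcal S'$ such that no $w\in\mathcal W$ with $|\Pi_{\mathcal S'}w|\le\eta$ is rejected. If $d>n/\log^3n$, we let $\mathcal C_n$ contain all of them. The estimator $\widehat{\mathcal S}_n$ is any element of $\mathcal C_n$, and is arbitrary if $\mathcal C_n$ is empty.

**Remark 1.** The procedure uses no information on $F$. It performs $n^{O(d)}$ tests, and we make no claim about computation when $d$ is large. Statistical-computational gaps already arise for smooth single-index models [6].

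## 3 Assumptions and main results

We first list the assumptions, in which $G\ge2$ is a constant.

**Assumption 1.** $X\sim\mathcal N(m,\Sigma)$, where $m$ and the invertible matrix $\Sigma$ are unknown.

**Assumption 2.** The link has a density satisfying $p(u,y)\le G(1+|u|)^G$.

**Assumption 3.** One has $p\ge1/G$, and in each block at most $G(1+|\lambda|)^G$ coefficients satisfy
$$|\theta_{\lambda k}|>2^{-|\lambda|/2}(1+|\lambda|)^{-2N-4}.$$

**Remark 2.** Assumption 2 involves no continuity. It holds for every response with finitely many values, once these are spread uniformly over disjoint dyadic intervals. After an arctangent transformation, it holds for $Y=g(U)+\varepsilon$ with Gaussian noise and any measurable $g$ of polynomial growth. This includes the three models simulated in [18]. Assumption 3 is used only to sharpen the lower bound.

Define the information of a block by
$$I_\lambda(n,p)=\sum_k\big(n\theta_{\lambda k}^2-1\big)_++\frac1{M_\lambda}\Big(\sum_k\min(n\theta_{\lambda k}^2,1)\Big)^2,\tag{3}$$
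and put, with $\min\emptyset=\infty$,
$$\tau_n(p)=1\wedge\min\left\{\frac1{\omega_\lambda}\sqrt{\frac d{I_\lambda(n,p)}}\ :\ I_\lambda(n,p)\ge d\right\}.\tag{4}$$
The first term of (3) counts the coefficients that can be estimated one by one. The second counts those that can only be detected collectively. A block whose information exceeds $d$ locates $\beta_1$ to within its wavelength times $\sqrt{d/I_\lambda}$. Note that $\tau_n(p)$ is nonincreasing in $n$ and in each $|\theta_{\lambda k}|$.

Different EDR directions may be estimable at different rates. We therefore define the *width along $\beta_1$* of a set $\mathcal C$ of subspaces by
$$W(\mathcal C;B)=\sup\{\delta(\mathcal S,\mathcal S'):\mathcal S'\in\mathcal C,\ \beta_2,\dots,\beta_N\in\mathcal S'\}.$$
For $N=1$, this is the radius of $\mathcal C$ around $\mathcal S$.

In the statements below, $\ell_n=(\log n)^\kappa$, $n\ge n_0$, and $d>N$ is arbitrary. The constants $\kappa$ and $n_0$ are large enough and depend only on $N$, $G$ and $\psi$.

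**Theorem 1.** *Let Assumption 1 hold.*

*(i) For every $F$, one has $\mathbb P(\mathcal S\in\mathcal C_n)\ge1-1/n$.*

*(ii) Under Assumption 2, with probability at least $1-1/n$,*
$$W(\mathcal C_n;BO)\le2\tau_{n/\ell_n}(p^O)\quad\text{for every orthogonal }O,$$
*and*
$$\sup_{\mathcal S'\in\mathcal C_n}\delta(\mathcal S,\mathcal S')\le2\sup_O\tau_{n/\ell_n}(p^O).$$

To state the converse, let $\theta^*_{\lambda1}\ge\theta^*_{\lambda2}\ge\cdots$ be the ordered moduli of the coefficients of a block. Among the links that satisfy Assumption 2 with $2G$ in place of $G$, we consider two classes:

- $\mathcal R_0(p)$ contains those obtained from $p$ by changing signs of coefficients and permuting them within blocks.
- $\mathcal R(p)$ contains the links $\tilde p$ such that, for all $\lambda$ and $k$,
$$(2+|\lambda|)^{-K}\theta^*_{\lambda k}(p)\le\theta^*_{\lambda k}(\tilde p)\le\theta^*_{\lambda k}(p).$$

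Here $K$ is a large constant depending on $N$, $G$ and $\psi$. Thus $\mathcal R(p)$ fixes the ordered moduli up to a power of the logarithm of the resolution. Both classes contain $p$.

**Theorem 2.** *Let $p$ satisfy Assumption 2, and let $X\sim\mathcal N(0,I_d)$. Every estimator $\widehat{\mathcal S}$, even one that is given $p$ and $\beta_2,\dots,\beta_N$, satisfies*
$$\sup_{\tilde p\in\mathcal R(p)}\ \sup_{\beta_1}\ \mathbb P\Big(\delta(\widehat{\mathcal S},\mathcal S)\ge\tfrac1{12}\tau_{n\ell_n}(p)\Big)\ge\frac13 .$$
*If Assumption 3 also holds, $\mathcal R(p)$ can be replaced by $\mathcal R_0(p)$.*

Call a confidence set *honest* if its coverage is at least $0.9$ for all models satisfying Assumption 1. Let $W_n^*(p)$ be the infimum of the numbers $r$ for which some honest set $\mathcal C$ satisfies $\mathbb P(W(\mathcal C;B)\le r)\ge0.9$ whenever the link is in $\mathcal R(p)$.

**Corollary 1.** *For every $p$ satisfying Assumption 2,*
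$$\tfrac1{12}\,\tau_{n\ell_n}(p)\le W_n^*(p)\le2\,\tau_{n/\ell_n}(p).$$
*The set $\mathcal C_n$ attains the upper bound for all $p$ at once. For $N=1$, the same bounds hold for the minimax estimation error over $\mathcal R(p)$.*

**Remark 3.** For $N\ge2$, the bounds match direction by direction. The standardization in Step 1 has an error of order at least $n^{-1/2}$, yet it does not limit the rate. For links that violate Assumption 2, such as noiseless continuous ones, $\mathcal C_n$ remains valid but we do not claim that it is optimal.

## 4 Examples

**Model 1: an arbitrary fixed link.** Let the link be any conditional law that cannot be written with fewer than $N$ indices. For each $O$, some coefficient $\mathbb E\Psi_{\lambda k}(O^TU,Y)$ is nonzero, since otherwise the rotated link would not depend on $u_1$. By continuity and compactness, there is a finite set of coefficients whose largest modulus is bounded below uniformly in $O$.

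These coefficients involve only Haar levels below some $j$. Spreading $Y$ uniformly over its dyadic interval of length $2^{-j}$ gives a bounded link. It leaves the tests at these levels unchanged, and the other blocks of the new link vanish. The proof of Theorem 1 therefore applies, and $\mathcal C_n$ has radius at most $\sqrt{d/n}$ times a power of $\log n$.

In the next two models the response is binary. Thus $p(u,y)=1+g(u)\chi(y)$, where $\chi$ is the Haar wavelet and $|g|\le1$. Let $\lambda_j$ be the block made of $\chi$ and $N$ copies of the family with level $j$, frequency $2^{j-2}$ and $k\equiv0$ modulo $2A$. Its size is of order $2^{jN}$.

**Model 2: singularities on a set of dimension $\nu$.** Fix $d$, $0<\alpha<1$ and $(N-2\alpha)_+\le\nu\le N$. Suppose that only the blocks $\lambda_j$ are active. Suppose also that $\lambda_j$ has about $2^{j\nu}$ nonzero coefficients of equal modulus, with $|\theta_{\lambda_j}|\asymp2^{-j\alpha}$. Substitution in (4) gives
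$$\tau_n(p)\asymp n^{-\max\left\{\frac{2+\nu}{4\alpha+2\nu},\ \frac2{4\alpha+N}\right\}}.$$
With a known link, the exponent is $1/(2\alpha)$ for every $\nu$. Ignorance of the link therefore leaves the exponent unchanged for isolated singularities ($\nu=0$), and lowers it as soon as $\nu>0$. For $N=1$ and $\alpha=1/2$, a jump gives $n^{-1}$, whereas Brownian-type roughness gives $n^{-3/4}$.

**Model 3: links that are rough in every direction.** Let $\mathcal G(\alpha,L)$ be the class of functions $g:\mathbb R^N\to[-1,1]$ such that
$$L^{-1}t^{2\alpha}\le\mathcal E_t(g\circ O)\le Lt^{2\alpha}\qquad\text{for all orthogonal }O\text{ and }0<t\le1 .$$
This definition involves no wavelets. Indeed, $2\mathcal E_t(g)$ is the mean squared change of the regression function when $\beta_1$ is tilted out of $\mathcal S$ by an angle of cosine $1-t^2$.

**Theorem 3.** *Let Assumption 1 hold, let $0<\alpha<1$ and $N<d\le n$, and let $L$ be a large enough constant. Put $d_n=n^{N/(2\alpha+N)}$. Up to a power of $\log n$, the minimax rate in probability for $\mathcal S$ over $\mathcal G(\alpha,L)$ is*
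$$r_{n,d}=\begin{cases}(d/n)^{1/(2\alpha)}&\text{if }d\ge d_n,\\[2pt] \sqrt d\;n^{-(N+2)/(4\alpha+2N)}&\text{if }d<d_n\text{ and }4\alpha+N\ge2,\\[2pt] (d/n^2)^{1/(4\alpha+N)}&\text{if }d<d_n\text{ and }4\alpha+N<2.\end{cases}$$
*It is attained by $\widehat{\mathcal S}_n$ and by the radius of $\mathcal C_n$.*

## 5 Proofs

The positive constants $c$ and $C$ depend only on $N$, $G$ and $\psi$, and not on $\kappa$. All $o(1)$ terms are uniform in $d$ and in the model. We put $n'=n/\ell_n$.

### 5.1 Properties of the blocks

The operator $P_t$ multiplies the Hermite polynomial of degree $r$ in $u_1$ by $(1-t^2)^r$. Hence $\mathcal E_t^{1/2}$ is a seminorm, it is nondecreasing in $t$, and
$$\mathcal E_t(f)\le\min\big(\|f\|^2,\ t^2\|\partial_1f\|^2\big).\tag{5}$$

By construction, there are at most $C(1+s)^{2N}$ blocks with $|\lambda|=s$, and $M_\lambda,\omega_\lambda\le2^{|\lambda|}$. The functions of a block have disjoint supports, each of measure at most $C2^{-|\lambda|}$. They satisfy
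$$|\Psi_{\lambda k}|\le C2^{|\lambda|/2},\qquad|\nabla_u\Psi_{\lambda k}|+\sum_{l\ge2}|\partial_1\partial_l\Psi_{\lambda k}|\le C2^{3|\lambda|/2}.\tag{6}$$

**Proposition 1.** *Let $f=\sum_ka_k\Psi_{\lambda k}$ with $|a|=1$, and let $H=H_{\lambda,a,t}$. Then $H-P_tH=f$, and*

*(a) $\|\partial_1f\|^2\le C(1+|\lambda|)\,\omega_\lambda^2$;*

*(b) $\mathcal E_t(H)\le C\{1+(t\omega_\lambda)^{-2}\}$;*

*(c) $|\nabla_uH(u,y)|\le Ct^{-2}2^{3|\lambda|/2}(1+|u_1|)$.*

*Proof.* Since $f$ has mean zero in $u_1$, the series defining $H$ converges and $H-P_tH=f$. For (a) and (b), we fix the variables other than $u_1$ and integrate over them at the end. Thus $f=\tilde f\circ\Phi$, where $\tilde f$ is a combination of the $\psi_{jk}$ of one family, of frequency $\omega$. We use the elementary bounds
$$cx\le\phi(\Phi^{-1}(x))\le Cx\sqrt{\log(e/x)},\qquad0<x\le1/2,$$
and their symmetric versions near $1$.

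(a) The support of $\tilde f$ lies within $C\omega2^{-j}$ of $\{0,1\}$. On it, $\phi\circ\Phi^{-1}\le C\omega2^{-j}\sqrt{1+j}$. Since $\int(\tilde f')^2\le C4^j\int\tilde f^2$, the chain rule gives (a).

(b) Let $f_r$ be the coefficients of $f$ in the orthonormal Hermite basis. From $1-(1-t^2)^r\ge rt^2/(1+rt^2)$, we get
$$\mathcal E_t(H)=\sum_{r\ge1}\frac{f_r^2}{1-(1-t^2)^r}\le\|f\|^2+t^{-2}\sum_{r\ge1}\frac{f_r^2}r .$$
This proves (b) if $\omega=1$. Otherwise, put $\Gamma(x)=\int_0^x\tilde f$. Since $\int\psi=0$, the function $\Gamma$ vanishes outside the supporting intervals of the family, and $\int\Gamma^2\le C4^{-j}\|f\|^2$. On these intervals, $\phi\circ\Phi^{-1}\ge c\omega2^{-j}$. For every polynomial $v$, integration by parts gives
$$\langle f,v\rangle^2=\Big(\int\Gamma(\Phi(u))v'(u)\,du\Big)^2\le\|v'\|^2\int_0^1\frac{\Gamma(x)^2\,dx}{\phi(\Phi^{-1}(x))^2}\le\frac{C\|v'\|^2\|f\|^2}{\omega^2}.$$
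Taking for $v$ the partial sums of the Hermite series with coefficients $f_r/r$ yields $\sum f_r^2/r\le C\omega^{-2}\|f\|^2$.

(c) We have $\partial_1P_t^r=(1-t^2)^rP_t^r\partial_1$. By (6), both $\partial_1H$ and $\partial_1\partial_lH$, $l\ge2$, are therefore bounded by $Ct^{-2}2^{3|\lambda|/2}$. Since $\partial_lH$ has mean zero in $u_1$, (c) follows. $\square$

**Proposition 2.** *Under Assumption 2:*

*(a) $|\theta_{\lambda k}|\le C(1+|\lambda|)^G2^{-|\lambda|/2}$.*

*(b) If $I_\lambda(n',p)\ge1$, then $2^{|\lambda|}\le n^2$. Moreover, $\tau_{n'}(p)\ge n^{-2}$.*

*(c) If $0\le f\le n^C(1+|u|)^C$, then $\int fp\,d\mu\le C(\log n)^G\int f\,d\mu+o(1)$.*

*Proof.* For (a) and (c), split the integral at $|u|=1+|\lambda|$ and at $|u|=\log n$ respectively, and use the Gaussian tail.

For (b), put $x_k=n'\theta_{\lambda k}^2$. By the Cauchy–Schwarz inequality and (a),
$$I_\lambda(n',p)\le2\sum_kx_k^2\le Cn'^2(1+|\lambda|)^{4G}2^{-|\lambda|}.$$
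If the left side is at least $1$, then $|\lambda|\le3\log_2n$. For $\kappa>2G$, it follows that $I_\lambda(n',p)\le n^22^{-|\lambda|}$. Hence $2^{|\lambda|}\le n^2$ and $\omega_\lambda^2I_\lambda(n',p)\le n^4$. $\square$

### 5.2 Preliminary lemmas

In the first three lemmas, $d\le n/\log^3n$. We condition on the first part of the sample and keep the notation $m,\Sigma,B,\mathcal S$ in the standardized coordinates. By the usual bounds for a Gaussian sample mean and covariance [20], with probability at least $1-n^{-2}$,
$$|m|+\|\Sigma-I_d\|_{\rm op}\le\epsilon_n:=C\sqrt{(d+\log n)/n}.\tag{7}$$
We work on this event. Since $b\asymp n/(d\log^2n)$, we have
$$b\,\epsilon_n^2\le C/\log n .\tag{8}$$

We shall use the following *stability property*. If $T$ and $w$ are moved by at most $C\eta$ while $H$ is kept fixed, the sum in (2) changes by $o(1)$ in $L^1$. Indeed, $TX$ and $TX^w$ have bounded second moments and move by $O(\eta)$ in $L^2$. Proposition 1(c) gives $|\nabla_uH|\le Cn^7(1+|u|)$, so the change is at most $Cn^8\eta$.

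Put $T_Ox=O^TB^T(x-m)$. The pair $(T_OX,Y)$ has density $p^O$ with respect to $\mu$.

**Lemma 5.1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-n^{-2}$. For all $O$ and $\lambda$ with $I:=I_\lambda(n',p^O)\ge2$, there are $T\in\mathcal T$ within $C\eta$ of $T_O$ and a vector $a$ attached to $(T,\lambda)$ such that*
$$a^T\theta_\lambda(p^O)\ge c\sqrt{I/n'}.$$

*Proof.* First fix $O$ and $\lambda$ with $I\ge1$. Fix one fold, of size $n_1\asymp n/\log^2n$, and $T\in\mathcal T$ within $\eta$ of $T_O$. Write $\theta=\theta_\lambda(p^O)$, $M=M_\lambda$ and $\Delta=\widehat\theta-\theta$.

By (6), replacing $T$ by $T_O$ changes $\widehat\theta$ by at most $Cn^4\eta$ in $L^1$, which is negligible below. With $T_O$, the vector $\widehat\theta$ is unbiased. By Proposition 2(c), its covariance has operator norm at most $C(\log n)^G/n_1$. For $\kappa\ge G+4$, this is at most $C/(n'\log^2n)$.

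Suppose that the first term of (3) is at least $I/2$. Then $n'\theta_k^2>1$ for some $k$. Proposition 2(a) and (6) show that all functions of the block are bounded by $C\sqrt{n'}(\log n)^G$. By Bernstein's inequality, $\max_k|\Delta_k|\le1/(4\sqrt{n'})$ with probability $1-o(1)$.

On this event, the set $\mathcal K=\{k:|\widehat\theta_k|\ge1/(2\sqrt{n'})\}$ contains every $k$ with $n'\theta_k^2>1$, and $|\Delta_k|\le|\widehat\theta_k|/2$ on $\mathcal K$. The attached vector $a=\widehat\theta_{\mathcal K}/|\widehat\theta_{\mathcal K}|$ then satisfies
$$a^T\theta\ge\tfrac12|\widehat\theta_{\mathcal K}|\ge\tfrac38\sqrt{I/(2n')}.$$

Suppose instead that the second term of (3) is at least $I/2$. Then
$$\min\{n'|\theta|^2,\ (n'|\theta|^2)^2/M\}\ge I/2\ge1/2.$$
By Markov's inequality, with probability $1-o(1)$ we have $|\Delta|^2\le M/n'$ and $|\Delta^T\theta|\le|\theta|/(4\sqrt{n'})\le|\theta|^2/2$. The attached vector $a=\widehat\theta/|\widehat\theta|$ then satisfies
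$$a^T\theta\ge\frac{|\theta|^2/2}{|\theta|+\sqrt{M/n'}}\ge\tfrac14\sqrt{I/(2n')}.$$

Thus all $R$ folds fail with probability at most $2^{-R}$. Take a union bound over the blocks and over an $\eta$-net of the orthogonal group, which involves at most $n^C$ pairs. Finally, by (6), moving $O$ by $\eta$ changes $\theta_\lambda(p^O)$ by at most $Cn^4\eta$, and hence changes $I_\lambda(n',p^O)$ by at most $Cn^5\eta\le1$. This extends the conclusion to every $O$ with $I\ge2$. $\square$

In the next two lemmas, we also condition on the second part of the sample.

**Lemma 5.2.** *Under Assumption 1, let $w\in\mathcal W$ satisfy $|\Pi_{\mathcal S}w|\le\eta$. For every test and every batch, (2) has probability at most $1/2+o(1)$.*

*Proof.* There is a unit vector $w_0\perp\mathcal S$ with $|w-w_0|\le2\eta$. By stability, it suffices to bound the probability that the sum built with $w_0$ is positive.

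If $X$ were standard normal, with the same law of $Y$ given $X$, then $(X,X^{w_0},Y)$ and $(X^{w_0},X,Y)$ would have the same law. The sum would then be symmetric.

Now the sum, including the responses, depends on the covariates only through their projections on the span of $\mathcal S$, $w_0$ and the rows of the linear part of $T$. This span has dimension at most $2N+1$. By (7), the Kullback–Leibler divergence between the actual and the standard normal law of one projection is at most $C\epsilon_n^2$. By (8) and Pinsker's inequality, the two laws of the batch sum are at total variation distance $o(1)$. $\square$

**Lemma 5.3.** *Under Assumptions 1 and 2, let the event of Lemma 5.1 hold. Suppose that $w\in\mathcal W$ is within $\eta$ of a unit vector $w'$ such that*
$$B^Tw'=t_0Oe_1,\qquad t_0\ge\tau_{n'}(p^O),\qquad\tau_{n'}(p^O)<1,$$
*where $e_1$ is the first coordinate vector. Then there is a test for which (2) has probability $1-o(1)$ in each batch.*

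*Proof.* Replacing $B$ by $BO$, we may assume $O=I_N$. Let $\lambda$ attain the minimum in $\tau_{n'}(p)$, put $I=I_\lambda(n',p)\ge d\ge2$, and take $T$ and $a$ from Lemma 5.1. Let $t$ be the smallest grid point that is at least $\min(t_0,1)$. By Proposition 2(b), $t/t_0=1+O(\epsilon_n)$. Moreover, $t\omega_\lambda\ge\sqrt{d/I}$.

By stability, it suffices to show that the batch sum of
$$\xi=H(U,Y)-H(U',Y),\qquad U'=U+t_0(Z-w'^TX)e_1,$$
exceeds $2$ with probability $1-o(1)$.

Given $(U,Y)$, the variable $w'^TX$ is normal with mean $w'^Tm+(B^T\Sigma w')^TU$ and variance $w'^T\Sigma w'-|B^T\Sigma w'|^2$. Also, $B^T\Sigma w'=t_0e_1+O(\epsilon_n)$. Hence $(U_1'-U_1)/t$ is conditionally normal, with mean $-tU_1+O(\epsilon_n(1+|U|))$ and variance $2-t^2+O(\epsilon_n)$. Its expected divergence from $\mathcal N(-tU_1,2-t^2)$ is $O(\epsilon_n^2)$.

By (8), at a cost $o(1)$ in total variation, we may therefore assume that $U'$ is drawn from the Markov kernel $P_t$ throughout the batch. Under this law,
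$$\mathbb E\xi=\langle p,H-P_tH\rangle=a^T\theta_\lambda\ge c\sqrt{I/n'}.$$
The function $\mathbb E(\xi^2|U=u,Y=y)$ has $\mu$-integral $2\mathcal E_t(H)$. Propositions 1 and 2(c) thus give $\mathbb E\xi^2\le C(\log n)^GI/d$. Consequently,
$$\frac{b(\mathbb E\xi)^2}{\mathbb E\xi^2}\ge\frac{c\,bd}{n'(\log n)^G}\ge\frac{c\,\ell_n}{(\log n)^{G+2}}\to\infty,\qquad b\,\mathbb E\xi\ge c\sqrt{bd/n'}\to\infty .$$
Chebyshev's inequality completes the proof. $\square$

The last two lemmas serve for the lower bound. Fix a block $\lambda$ and put $s=s_\lambda=|\lambda|+\log_2n$. Take $M'\ge1$ of its functions, denoted by $\Psi_1,\dots,\Psi_{M'}$, and numbers $\rho_1,\dots,\rho_{M'}\ge0$ such that
$$\max\big(\sqrt n,\,2^{|\lambda|/2}\big)\,\rho_r\le Cs^{-2}.\tag{9}$$
Let $\zeta_k=\pm\rho_{\sigma(k)}$, with a uniform permutation $\sigma$ and independent fair signs. For large $n$, the random link $q=1+\sum_k\zeta_k\Psi_k$ takes values in $[1/2,3/2]$.

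**Lemma 5.4.** *Let $\widehat\zeta$ be the posterior mean of $\zeta$ given at most $n$ observations $(U_i,Y_i)$ drawn from $q\,d\mu$. Then*
$$\mathbb E|\widehat\zeta|^2\le Cn|\rho|^4/M'+4^{-s}.$$

*Proof.* The supports being disjoint, the likelihood is $\prod_k\mathcal L_k(\zeta_k)$, where $\mathcal L_k(z)=\prod_i\{1+z\Psi_k(U_i,Y_i)\}$. Let $\Omega$ be the event that $|\log\mathcal L_k(\pm\rho_r)|\le1$ for all $k$, $r$ and both signs.

Given $\zeta$, each $\log\mathcal L_k(\pm\rho_r)$ is a sum of independent terms bounded by $Cs^{-2}$. Their second moments are at most $C\rho_r^2$, and their means are at most $\rho_r|\zeta_k|+C\rho_r^2$ in modulus. By (9), both quantities are $O(s^{-4}/n)$. Bernstein's inequality gives
$$\mathbb P(\Omega^c)\le4\cdot4^{|\lambda|}e^{-cs^2}\le4^{-s}.$$
Since $|\widehat\zeta|\le|\rho|\le1$, the event $\Omega^c$ contributes at most $4^{-s}$.

The posterior weight of $\sigma$ is proportional to $\prod_k\{\mathcal L_k(\rho_{\sigma(k)})+\mathcal L_k(-\rho_{\sigma(k)})\}$. On $\Omega$, a transposition changes this weight by a factor of at most $e^4$. Hence the posterior probability of $\{\sigma(k)=r\}$ is at most $e^4/M'$.

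Given $\sigma$ with $\sigma(k)=r$, the posterior mean of the $k$-th sign is $\tanh\Xi_{kr}$, where
$$\Xi_{kr}=\sum_i\operatorname{artanh}\{\rho_r\Psi_k(U_i,Y_i)\}.$$
Therefore, on $\Omega$,
$$|\widehat\zeta_k|\le\frac{e^4}{M'}\sum_r\rho_r|\Xi_{kr}| .$$
Because of its Haar factor, $\Psi_k$ has a symmetric law under $\mu$. Given $\zeta$, each term of $\Xi_{kr}$ thus has a mean of modulus at most $2\rho_r|\zeta_k|$. It follows from (9) that
$$\mathbb E(\Xi_{kr}^2\mid\zeta)\le Cn\rho_r^2+4n^2\rho_r^2\zeta_k^2\le Cn\rho_r^2.$$
Minkowski's inequality gives $\mathbb E(\widehat\zeta_k^2\mathbf 1_\Omega)\le Cn|\rho|^4/M'^2$. Summing over $k$ proves the lemma. $\square$

For $r\le n$, put $Q(\mathbf u,\mathbf y)=\mathbb E_\zeta\prod_{i\le r}q(u_i,y_i)$. Let $V_1,\dots,V_r$ be independent $\mathcal N(0,I_N)$ vectors. Obtain $U_i$ from $V_i$ by replacing its first coordinate with $\sqrt{1-t^2}\,V_{i1}+tZ_i$, for independent standard normal $Z_i$. Define
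$$\bar Q(\mathbf V,\mathbf y)=\mathbb E\{Q(\mathbf U,\mathbf y)\mid\mathbf V\},\qquad D=\mathbb E\int Q(\mathbf U,\mathbf y)\log\frac{Q(\mathbf U,\mathbf y)}{\bar Q(\mathbf V,\mathbf y)}\,d\mathbf y.\tag{10}$$

**Lemma 5.5.** *One has*
$$D\le Cs\min(1,t^2\omega_\lambda^2)\,\big\{n^2|\rho|^4/M'+2^{-s}\big\}.$$

*Proof.* Denote by $\vartheta$ the bound of Lemma 5.4. The conditional density of one observation given any set of the others is $1+\sum_k\widehat\zeta_k\Psi_k$, with the corresponding posterior mean $\widehat\zeta$. This density is at least $1/2$, and its $\chi^2$-divergence from $\mu$ is $|\widehat\zeta|^2$.

Since $\int\bar Q\log\bar Q\,d\mathbf y\ge0$, the chain rule gives
$$D\le\int Q\log Q\,d\mu^{\otimes r}\le n\vartheta .$$

For a second bound, we use the Gaussian logarithmic Sobolev inequality [9]. For a positive $C^1$ function $f$ of a standard normal vector, it states that
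$$\mathbb Ef\log f-\mathbb Ef\,\log\mathbb Ef\le\tfrac12\mathbb E\big(|\nabla f|^2/f\big).$$
Applying it to $Q$ as a function of $(Z_i)$, with $\mathbf V$ and $\mathbf y$ fixed, gives
$$D\le\frac{t^2}2\sum_{i\le r}\int\frac{(\partial Q/\partial u_{i1})^2}Q\,d\mu^{\otimes r}.$$
In the $i$-th term, factor $Q$ into the density of the other observations and the conditional density of the $i$-th. By Proposition 1(a), the integral is at most
$$2\,\mathbb E\Big\|\sum_k\widehat\zeta_k\partial_1\Psi_k\Big\|^2\le Cs\,\omega_\lambda^2\,\vartheta.$$
The two bounds and the inequality $n4^{-s}\le2^{-s}$ give the result. $\square$

### 5.3 Proof of Theorem 1

We have $I_\lambda(n',p^O)\le n'\|p\|^2\le Cn'$. If $d>n/\log^3n$, then $\tau_{n'}(p^O)=1$ and there is nothing to prove.

Otherwise, there are at most $n^{Cd}$ pairs made of a vector $w$ and a test. Given the first two parts of the sample, the $dR$ batches are independent. We apply Hoeffding's inequality to the number of batches that satisfy (2). Outside an event of probability at most $n^{Cd}e^{-cdR}\le n^{-2}$, no vector covered by Lemma 5.2 is rejected. This proves (i).

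In the same way, under Assumption 2, every vector covered by Lemma 5.3 is rejected with probability at least $1-3n^{-2}$. On this event, let $\mathcal S'\in\mathcal C_n$. Choose a unit vector $w'\perp\mathcal S'$ with $|\Pi_{\mathcal S}w'|=\|\Pi_{\mathcal S}-\Pi_{\mathcal S'}\|_{\rm op}$. By (7),
$$\delta(\mathcal S,\mathcal S')\le(1+o(1))\,|B^Tw'| .$$
The points of $\mathcal W$ nearest to $w'$ and $-w'$ satisfy $|\Pi_{\mathcal S'}w|\le\eta$, so they are not rejected. Hence, for every $O$ with $B^Tw'\in\mathbb R\,Oe_1$, either $\tau_{n'}(p^O)=1$ or $|B^Tw'|<\tau_{n'}(p^O)$. In both cases, $\delta(\mathcal S,\mathcal S')\le2\tau_{n'}(p^O)$.

Such an $O$ always exists, which gives the second inequality of (ii). If $\mathcal S'$ contains the last $N-1$ columns of $BO$, then $B^Tw'\in\mathbb R\,Oe_1$ for this particular $O$, which gives the first. $\square$

### 5.4 Proof of Theorem 2

*Reduction to Assumption 3.* Put
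$$p^\circ=1+\sum_\lambda(2+|\lambda|)^{-K}\sum_k\theta_{\lambda k}\Psi_{\lambda k}.$$
By Proposition 2(a) and (6), if $K$ is large, then $p^\circ$ is a link with values in $[1/2,3/2]$ that satisfies Assumptions 2 and 3. Moreover, $\mathcal R_0(p^\circ)\subset\mathcal R(p)$ and $\tau_{n\ell_n}(p^\circ)\ge\tau_{n\ell_n}(p)$. It therefore suffices to prove the second assertion.

Put $t=\tau_{n\ell_n}(p)/2$, $I_\lambda=I_\lambda(n\ell_n,p)$ and $x_{\lambda k}=n\ell_n\theta_{\lambda k}^2$. By (4),
$$\min(1,t^2\omega_\lambda^2)\,I_\lambda\le d\qquad\text{for every }\lambda.\tag{11}$$

*The prior on links.* Call a coefficient *large* if $x_{\lambda k}>2$. Call it *exceptional* if it is not large and exceeds the threshold of Assumption 3. Call it *free* otherwise. By considering the cases $2^{|\lambda|}\le n$ and $2^{|\lambda|}>n$, we see that, for $\kappa\ge4N+8$, free coefficients satisfy
$$\max\big(\sqrt n,2^{|\lambda|/2}\big)|\theta_{\lambda k}|\le Cs_\lambda^{-2N-4}.$$
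Put $\pi_\lambda=s_\lambda^{-2N-2}$. Then $\sum_\lambda\pi_\lambda\le C/\log n$, and the free moduli divided by $\pi_\lambda$ satisfy (9).

Independently in each block, permute the free moduli uniformly among the free positions and give them independent fair signs. Let $f_\lambda$ and $\tilde f_\lambda$ be the free part of the block before and after this operation. Both are bounded by $C\pi_\lambda s_\lambda^{-2}$. The resulting function $\tilde p$ is uniformly within $o(1)$ of $p\ge1/G$, so it is a link in $\mathcal R_0(p)$.

With $\pi_0=1-\sum_\lambda\pi_\lambda$, this link is the mixture
$$\tilde p=\pi_0q_0+\sum_\lambda\pi_\lambda q_\lambda,\qquad q_\lambda=1+\frac{\tilde f_\lambda}{\pi_\lambda},\qquad q_0=\frac{p-\sum_\lambda(f_\lambda+\pi_\lambda)}{\pi_0}.$$
Here $q_0\ge1/(2G)$ is a nonrandom link, and the $q_\lambda$ are independent random links of the kind studied in Lemma 5.5. We reveal the mixture component of each observation, which can only help the statistician.

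*The alternatives.* Let $\mathcal Z$ be a set of unit vectors in the span of $e_{N+1},\dots,e_d$, with mutual distances at least $1/2$ and cardinality at least $\max(2,e^{cd})$. For $z\in\mathcal Z$, take
$$\beta_1=\sqrt{1-t^2}\,e_1+tz,\qquad\beta_l=e_l\quad(2\le l\le N).$$
The corresponding spaces $\mathcal S_z$ have mutual distances at least $t/(2\sqrt2)>\tau_{n\ell_n}(p)/6$.

Let $\mathbb P_z$ be the law of the data and the component labels, averaged over the prior. Given the labels and covariates, the density of the responses is a product with one factor $Q$ for each component. Let $V_i$ consist of the first $N$ coordinates of $X_i$. Define $\mathbb Q$ by replacing each factor with the function $\bar Q$ of (10). This law does not depend on $z$, and
$$\mathrm{KL}(\mathbb P_z,\mathbb Q)=\mathbb E\Big(D_0+\sum_\lambda D_\lambda\Big),$$
where $D_0$ and $D_\lambda$ are the quantities (10) for the components, and the expectation is over the labels. We show that this divergence is $o(d)$.

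*The nonrandom component.* Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$D_0\le2Gn\int\mathbb E\,\mathrm{Var}\{q_0(U,y)\mid V\}\,dy=2Gn\,\mathcal E_t(q_0).$$
Only large and exceptional coefficients contribute to $\mathcal E_t(q_0)$. The large ones satisfy $\sum_kx_{\lambda k}\le2I_\lambda$, and they occur only if $2^{|\lambda|}\le n^3$. By (5), Proposition 1(a) and (11), the large part of a block has $n\mathcal E_t\le Cs_\lambda d/\ell_n$. Its exceptional part has
$$n\mathcal E_t\le Cs_\lambda^G\min\big(\ell_n^{-1},\ ns_\lambda^{2G}2^{-|\lambda|}\big).$$
Summing the seminorms $\mathcal E_t^{1/2}$ over the blocks gives
$$D_0\le(\log n)^Cd/\ell_n+o(1).\tag{12}$$

*The random components.* Let $M'$ be the number of free coefficients of $\lambda$. If $M'=0$, then $D_\lambda=0$. If $2^{|\lambda|}>n^3$, then (9) gives $n^2|\rho|^4/M'\le n^22^{-|\lambda|}$. By Lemma 5.5, these blocks contribute $o(1)$ in total, and so do all the terms $2^{-s_\lambda}$.

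There remain at most $(\log n)^C$ blocks. For them,
$$\frac{n^2|\rho|^4}{M'}=\frac1{\pi_\lambda^4\ell_n^2}\cdot\frac1{M'}\Big(\sum_{k\text{ free}}x_{\lambda k}\Big)^2 .$$
If $M'\ge M_\lambda/2$, the last factor is at most $8I_\lambda$. Otherwise, it is at most
$$4M'\le4(M_\lambda-M')\le4\big(I_\lambda+Gs_\lambda^G\big),$$
because each large coefficient adds more than $1$ to $I_\lambda$. Lemma 5.5 and (11) now yield
$$\sum_\lambda D_\lambda\le(\log n)^Cd/\ell_n^2+o(1).\tag{13}$$

*Conclusion.* For large $\kappa$, (12) and (13) show that the mutual information between a uniform $z$ and the data is $o(d)=o(\log|\mathcal Z|)$. By Fano's inequality, a decoder of $z$ with error probability at most $1/3$ would require a mutual information of at least
$$\log|\mathcal Z|-0.637-\tfrac13\log(|\mathcal Z|-1)\ge0.08\log|\mathcal Z|.$$
Every decoder therefore errs with probability greater than $1/3$. Applying this to the space $\mathcal S_z$ nearest to $\widehat{\mathcal S}$ proves the theorem. $\square$

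### 5.5 Proof of Corollary 1

Suppose that an honest set has width less than $\tau_{n\ell_n}(p)/12$ with probability at least $0.9$ on $\mathcal R(p)$. With probability at least $0.8$, the true space is then the only $\mathcal S_z$ that it contains. This contradicts the decoding bound just proved.

For the upper bound, put $n''=n'(2+2\log_2n)^{-2K}$. By Proposition 2(b), a block that attains $\tau_{n''}(p)$ has $2^{|\lambda|}\le n^2$. Hence $\tau_{n'}(\tilde p)\le\tau_{n''}(p)$ for all $\tilde p\in\mathcal R(p)$. It remains to apply Theorem 1 with $2G$ and then to enlarge $\kappa$.

For $N=1$, the width is the radius, so the same upper bound holds for $\widehat{\mathcal S}_n$. The lower bound for estimation is Theorem 2. $\square$

### 5.6 Proof of Theorem 3

Constants may now depend on $\alpha$ and $L$, and $x\preceq y$ means $x\le(\log n)^Cy$. Put $J(h)=\min(nh^{2\alpha},n^2h^{4\alpha+N})$. Then $J(xh)\ge x^{2\alpha}J(h)$ for $x\ge1$, and a direct computation gives
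$$r_{n,d}=\min\big\{h\sqrt{d/J(h)}:h>0,\ J(h)\ge d\big\}.\tag{14}$$
The minimum is attained at a point $h^*\in[n^{-2},1]$ equal to $n^{-1/(2\alpha+N)}$ or to $r_{n,d}$.

*Upper bound.* The class is rotation invariant. By Theorem 1, it suffices to show that $\tau_{n'}(p)\preceq r_{n,d}$ for each of its members. Only blocks of Haar level $0$ matter. Let $\bar\omega_\lambda$ be the largest frequency among the $N$ families of such a block, so that $M_\lambda\le(2\bar\omega_\lambda)^N$.

Suppose $\theta_\lambda\ne0$. Apply Proposition 1(b) along a coordinate whose family is nonconstant and has frequency $\bar\omega_\lambda$, with $t=1/\bar\omega_\lambda$ and $a=\theta_\lambda/|\theta_\lambda|$. The Cauchy–Schwarz inequality for $\mathcal E_t$ gives
$$|\theta_\lambda|=\langle p,H-P_tH\rangle\le\mathcal E_t(p)^{1/2}\mathcal E_t(H)^{1/2}\le C\bar\omega_\lambda^{-\alpha}.\tag{15}$$
Since $p\le2$, we also have $|\theta_\lambda|^2\le C\bar\omega_\lambda^N2^{-|\lambda|}$. Therefore $|\theta_\lambda|^{2+N/\alpha}\le C2^{-|\lambda|}$, and the sum of $|\theta_\lambda|$ over $|\lambda|>C\log n$ is at most $n^{-3}$.

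Let $h\in[n^{-2},1]$. We have $\mathcal E_h(p)\ge h^{2\alpha}/L$. By (5), Proposition 1(a) and the triangle inequality, some block satisfies
$$h^\alpha\preceq\min(1,h\omega_\lambda)\,|\theta_\lambda|.$$
Together with (15) and $0<\alpha<1$, this forces $1/h\preceq\omega_\lambda\le\bar\omega_\lambda\preceq1/h$.

Put $S=n'|\theta_\lambda|^2$. Since $x=(x-1)_++\min(x,1)$, definition (3) gives $I_\lambda(n',p)\ge\frac14\min(S,S^2/M_\lambda)$. Hence $J(h)\preceq I_\lambda(n',p)$.

Take $h=h^*(\log n)^{C'}$ with $C'$ large. Then $I_\lambda(n',p)\ge J(h^*)\ge d$, and (14) gives $\tau_{n'}(p)\preceq r_{n,d}$. If this $h$ exceeds $1$, then $h^*=r_{n,d}$ and $1\preceq r_{n,d}$, so the bound is trivial.

*Lower bound.* Let $j_0$ be a large integer. For $j\in\{j_0,2j_0,\dots\}$, give every coefficient of $\lambda_j$ the modulus $2^{-j(\alpha+N/2)}$ and an arbitrary sign. Write $g=\sum_jg_j$ for the resulting function. For large $j_0$, we have $|g|\le1/2$ and Assumption 3 holds. We check that $g\in\mathcal G(\alpha,L)$ for every choice of signs.

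We have $\|g_j\|\asymp2^{-j\alpha}$ and $|\nabla g_j|\le C2^{j(1-\alpha)}$. By (5),
$$\mathcal E_t(g_j\circ O)^{1/2}\le C2^{-j\alpha}\min(1,t2^j).\tag{16}$$
Summing over $j$ gives $\mathcal E_t(g\circ O)\le Ct^{2\alpha}$.

Now let $t=2^{-j}$ and $v=Oe_1$. Then $2\mathcal E_t(g_j\circ O)=\mathbb E\{g_j(U)-g_j(U')\}^2$, where
$$U'=U+\big(t\sqrt{2-t^2}\,Z-t^2v^TU\big)v.$$
Choose $l$ with $|v_l|\ge N^{-1/2}$. The support of $g_j$ lies in a fixed cube. In coordinate $l$, it lies in intervals of length of order $2^{-j}$, each followed by a gap of the same order. Given any $U$ in this support, $U'_l$ falls in a gap with probability at least $c$. Hence $\mathcal E_t(g_j\circ O)\ge c\|g_j\|^2\ge ct^{2\alpha}$.

By (16), the other levels contribute at most $Ct^\alpha(2^{-j_0\alpha}+2^{-j_0(1-\alpha)})$ to the seminorm. For large $j_0$, it follows that $\mathcal E_t(g\circ O)\ge ct^{2\alpha}$. Monotonicity in $t$ extends this to all $t\in(0,1]$, with a smaller constant.

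Thus all links of $\mathcal R_0(p)$ come from $\mathcal G(\alpha,L)$ when $L$ is large. By Theorem 2, it remains to show that $r_{n,d}\preceq\tau_{n\ell_n}(p)$. Suppose that $I=I_{\lambda_j}(n\ell_n,p)\ge d$. From (3),
$$I\le C\ell_n^2J(2^{-j})\le J(h),\qquad h=(C\ell_n^2)^{1/(2\alpha)}2^{-j}.$$
By (14), $r_{n,d}\le h\sqrt{d/I}\preceq\omega_{\lambda_j}^{-1}\sqrt{d/I}$. Since also $r_{n,d}\le1$, the proof is complete. $\square$
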